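\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathbf{I}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ini}{\mathrm{ini}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\range}{range}

\title{An Elementary Proof of Exactness for Data-Driven
Worst-Case Robust Tracking Controller Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Xu, Turan, Guo, and
Ferrari-Trecate, which turns finite-horizon worst-case tracking from
input-output data into a semidefinite program. As in their work, the
system is linear, controllable, and observable, the historical data are
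noiseless and persistently exciting, and the recent data span at least
the lag and carry output noise confined to an ellipsoid. Apart from
linear algebra, the proof uses only Willems' Fundamental Lemma. One
inclusion of null spaces gives the output predictor. The S-lemma is not
invoked: we write down the multiplier and verify it from the sign of an
affine function of one variable. The two problems always have the same
optimal value. The semidefinite program attains it if some noise
compatible with the data satisfies the bound strictly, and an example
shows that attainment can fail otherwise.
\end{abstract}

\section{Introduction}

Measured trajectories can take the place of a model in the design of
controllers for linear systems. By the Fundamental Lemma~\cite{willems},
a single sufficiently rich \emph{historical} experiment spans all
trajectories of a given length. A window of \emph{recent} samples then
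fixes the initial condition and makes output prediction
possible~\cite{markovsky}. Data-enabled predictive
control~\cite{deepc} is built on these facts, and min-max versions of it
are studied in~\cite{huang}.

The work~\cite{xu} considers exact historical data together with recent
outputs whose noise lies in an ellipsoid. Its main result
\cite[Theorem~9]{xu}, also stated in~\cite[Theorem~12]{xuconf}, is that
the worst-case quadratic tracking cost can be minimized exactly under one
linear matrix inequality (LMI). The proof has two substantial parts.
First, a solution of the data equation is constructed explicitly, through
a splitting of the unknown, a sequence of row eliminations, and an
argument by contradiction \cite[Lemmas~7 and~8]{xu}. Second, the
S-lemma~\cite{yakubovich} is quoted to produce a multiplier. The
survey~\cite{polik} proves the S-lemma in three ways: from the convexity
of the range of two quadratic forms, from rank-one arguments for
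semidefinite matrices, and from a lemma of Yuan~\cite{yuan}. A further
proof, based on dual cones, is given in~\cite{hauser}.

We prove the same theorem, for the same LMI, with a few lines in place of
each part. (1) No solution of the data equation is constructed. The
predictor is read off from an inclusion of null spaces. (2) The
multiplier is the infimum of an explicit quotient. To check it, we
divide a quadratic polynomial in one variable by a known linear factor.
No separation theorem, duality, or optimality condition is involved. The
proof also covers the reduced-size LMI of~\cite[Section~IV-D]{xu}, and
the degenerate case in which the strict feasibility hypothesis of the
S-lemma fails. The latter case is allowed in~\cite{xu} but is not
treated there.

The ingredients have precedents. The predictor is that of subspace
predictive control~\cite{spc}, whose agreement with the behavioral
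predictor on exact data is known~\cite{bridging,klaedtke}, and the
observability argument for uniqueness is that of~\cite{markovsky}.
Lemma~\ref{lem.mult} below is a special case of the S-lemma, and we claim
no novelty for its statement. Taking an extreme quotient as multiplier is
a classical device for pairs of quadratic forms, a subject surveyed
in~\cite{uhlig}, and chords of an ellipsoid are used in the trust-region
analysis of~\cite{sorensen}. The closest proof known to us is that
of~\cite{hauser}. It also restricts both quadratics to a line, but then
studies the cone generated by the resulting parabola. Our contribution is
the short, direct route from these ideas to the theorem of~\cite{xu}.

Section~\ref{sec.prelim} recalls the data-based system representation,
and Section~\ref{sec.problem} states the problem. The proof occupies
Section~\ref{sec.design}. Section~\ref{sec.example} contains an example,
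and Section~\ref{sec.concl} concludes.

\textbf{Notation}: We write $\col(\cdot)$ for vertical stacking,
$\otimes$ for the Kronecker product, and $\|x\|_Q^2$ for $x^\top Qx$.
Inequalities between symmetric matrices refer to definiteness. The
columns of $\mathcal{N}(X)$ and $\mathcal{R}(X)$ are bases of $\ker(X)$
and $\range(X)$. If $X$ has full row rank, then
$X^\dagger=X^\top(XX^\top)^{-1}$.

\section{Preliminaries on Data-Driven Prediction}\label{sec.prelim}

Let $\G$ be the controllable and observable system
\begin{equation*}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation*}
with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, and
$y_k\in\mathbb{R}^p$. A \emph{trajectory} is a finite input-output
sequence that $\G$ generates from some initial state. The \emph{lag}
$\mathbf{l}(\G)$ is the least $l$ for which $\col(C,CA,\dots,CA^{l-1})$
is injective. For a finite sequence $v$, the columns of the Hankel matrix
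$\mathcal{H}_l(v)$ are the successive windows
$\col(v_k,\dots,v_{k+l-1})$. We call $v$ \emph{persistently exciting of
order $l$} when this matrix has full row rank.

Fix a horizon $T_f$ and a window length $T_\ini\ge\mathbf{l}(\G)$. Let
$(\bar u,\bar y)$ be a noiseless historical trajectory whose input is
persistently exciting of order $T_\ini+T_f+n$. These assumptions are in
force throughout. Write
\begin{equation*}
U=\begin{bmatrix}U_p\\U_f\end{bmatrix}
 =\mathcal{H}_{T_\ini+T_f}(\bar u),\quad
Y=\begin{bmatrix}Y_p\\Y_f\end{bmatrix}
 =\mathcal{H}_{T_\ini+T_f}(\bar y),
\end{equation*}
where $U_p$ and $Y_p$ have $T_\ini$ block rows. By persistency of
excitation, $U$ has full row rank.

\begin{lemma}[Fundamental Lemma~\cite{willems}]\label{lem.fund}
Under the above assumptions, the trajectories of $\G$ of length
$T_\ini+T_f$ are exactly the pairs $(Ug,Yg)$, with $g$ an arbitrary
vector.
\end{lemma}

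\section{Problem Formulation}\label{sec.problem}

The recent data $(u_\ini,y_\ini)$ consist of the last $T_\ini$ samples.
The output $y_\ini$ contains additive noise $w$, which obeys
\begin{equation}\label{eq.phi}
\varphi(w)\triangleq
\begin{bmatrix}1\\w\end{bmatrix}^\top
\underbrace{\begin{bmatrix}\Phi_{11}&\Phi_{12}\\
\Phi_{12}^\top&\Phi_{22}\end{bmatrix}}_{\Phi}
\begin{bmatrix}1\\w\end{bmatrix}\ge0,\qquad \Phi_{22}<0 .
\end{equation}
The sets of \emph{compatible} and of \emph{feasible} noises are
\begin{align*}
\W&=\{w:(u_\ini,y_\ini-w)\text{ is a trajectory of }\G\},\\
\F&=\{w\in\W:\varphi(w)\ge0\}.
\end{align*}
The set $\F$ is nonempty, since it contains the noise that actually
occurred. The future input $u$ and output $y$, both of length $T_f$, are
linked by
\begin{equation}\label{eq.data}
\col(U_p,Y_p,U_f,Y_f)\,g=\col(u_\ini,\,y_\ini-w,\,u,\,y).
\end{equation}
Given a reference $r$ and weights $Q\ge0$ and $R>0$, set
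$\bar Q=\I\otimes Q$ and $\bar R=\I\otimes R$.

\smallskip
\noindent\textbf{Problem P1}: Minimize over $u$ the worst-case cost
\begin{equation*}
J(u)=\max_{w\in\F,\ (g,y)\text{ solving }\eqref{eq.data}}
\ \|y-r\|_{\bar Q}^2+\|u\|_{\bar R}^2 .
\end{equation*}

This is Problem P1 of~\cite{xu}. As in the analysis there, $g$ and $y$
respond to $u$ and $w$.

\section{Robust Controller Design}\label{sec.design}

Section~\ref{sub.param} shows that $\W$ is an affine subspace on which
the output is an affine function. Section~\ref{sub.mult} constructs the
multiplier, and Section~\ref{sub.main} combines the two.
Section~\ref{sub.impl} comments on the use of the result.

\subsection{Noise and Output Parameterization}\label{sub.param}

We first introduce the matrices of~\cite{xu}. The rows of $U$ are
independent, so some rows $SY_p$ of $Y_p$ complete them to a basis of the
row space of $\col(U_p,Y_p,U_f)$. For any such row selection $S$, put
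\begin{equation*}
\Lambda=\col(U_p,SY_p,U_f),\qquad
\begin{bmatrix}L_u&L_y&B_u\end{bmatrix}=Y_f\Lambda^\dagger,
\end{equation*}
where the column blocks match the row blocks of $\Lambda$. Let $M$ be any
matrix with
\begin{equation}\label{eq.M}
U_pM=\0,\qquad \range(Y_pM)=Y_p\ker(U_p).
\end{equation}
The choice in~\cite[Theorem~9]{xu} is $M=\mathcal{N}(U_p)$. Finally,
define
\begin{gather*}
g^*=U_p^\dagger u_\ini,\qquad w_0=y_\ini-Y_pg^*,\\
B_\ini=Y_f-B_uU_f,\qquad B_w=B_\ini M,\qquad y_0=B_\ini g^* .
\end{gather*}

\begin{lemma}\label{lem.param}
The set $\W$ consists of the vectors $w=w_0-Y_pMz$, with $z$ arbitrary.
For each such $w$ and each $u$, equation~\eqref{eq.data} has a solution,
and every solution satisfies
\begin{align}
y&=L_uu_\ini+L_yS(y_\ini-w)+B_uu\label{eq.yw}\\
 &=y_0+B_wz+B_uu.\label{eq.yz}
\end{align}
\end{lemma}

\begin{proof}
A trajectory can be truncated, and it can be continued with any input.
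By Lemma~\ref{lem.fund}, therefore, $w\in\W$ if and only if some $g$
solves the first two block rows of~\eqref{eq.data}, and
then~\eqref{eq.data} is solvable for every $u$. The first block row says
that $g\in g^*+\ker(U_p)$. Hence $\W=w_0-Y_p\ker(U_p)$, and~\eqref{eq.M}
gives the first claim.

If $\Lambda g=\0$, then the trajectory $(Ug,Yg)$ has zero input, and its
first $T_\ini\ge\mathbf{l}(\G)$ outputs vanish. Its initial state is thus
zero, so $Y_fg=\0$. This shows that $\ker(\Lambda)\subseteq\ker(Y_f)$.
Applying this to the columns of $\I-\Lambda^\dagger\Lambda$, we get
\begin{equation}\label{eq.key}
Y_f=Y_f\Lambda^\dagger\Lambda=L_uU_p+L_ySY_p+B_uU_f .
\end{equation}
Multiplying by a solution $g$ of~\eqref{eq.data} gives~\eqref{eq.yw}.
Also, \eqref{eq.key} says that $B_\ini=L_uU_p+L_ySY_p$. Since $U_p$ and
$Y_p$ map $g^*+Mz$ to $u_\ini$ and $y_\ini-w$, the first two terms
of~\eqref{eq.yw} add up to $B_\ini(g^*+Mz)=y_0+B_wz$.
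\end{proof}

\subsection{Construction of the Multiplier}\label{sub.mult}

\begin{lemma}\label{lem.mult}
Let $f$ and $q$ be polynomials of degree at most two on an affine space
$\W$, with $q$ strictly concave and positive at some point. Suppose that
$f\ge0$ wherever $q\ge0$. Then
\begin{equation}\label{eq.alpha}
\alpha=\inf\{f(a)/q(a):a\in\W,\ q(a)>0\}
\end{equation}
satisfies $0\le\alpha<\infty$ and $f\ge\alpha q$ on $\W$.
\end{lemma}

\begin{proof}
Everything is immediate except the inequality at points $b$ with
$q(b)<0$. Fix such a point, take any $a$ with $q(a)>0$, and set
$\lambda=f(a)/q(a)$ and $\ell(t)=a+t(b-a)$. The strictly concave
quadratic $q(\ell(t))$ is positive at $0$ and negative at $1$, so it has
roots $t_-<0<t_+<1$. Since $f-\lambda q$ vanishes at $a$, we can write
\begin{equation*}
f(\ell(t))-\lambda q(\ell(t))=t\,h(t),\qquad h\text{ affine}.
\end{equation*}
The left side is nonnegative at $t_-$ and $t_+$, so
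$h(t_-)\le0\le h(t_+)$. Thus $h$ is nondecreasing and $h(1)\ge0$, which
means that $f(b)\ge\lambda q(b)$. Now vary $a$ so that
$\lambda\to\alpha$.
\end{proof}

\subsection{Main Result}\label{sub.main}

Let $e=B_uu+y_0-r$ and $P=\bar R+B_u^\top\bar QB_u>0$. The remaining
matrices of~\cite{xu} are, in factored form,\footnote{In the definition
of $Q_g^a$, \cite[eq.~(24)]{xu} prints $R$ where the dimensions require
$\bar R$.}
\begin{align*}
A_w&=\begin{bmatrix}1&\0\\w_0&-Y_pM\end{bmatrix}^\top\Phi
     \begin{bmatrix}1&\0\\w_0&-Y_pM\end{bmatrix},\\
Q_g&=\begin{bmatrix}\gamma-\|u\|_{\bar R}^2&\0\\\0&\0\end{bmatrix}
 -\begin{bmatrix}e&B_w\end{bmatrix}^\top\bar Q
  \begin{bmatrix}e&B_w\end{bmatrix},\\
Q_g^a&=Q_g+\begin{bmatrix}u&\0\end{bmatrix}^\top P
  \begin{bmatrix}u&\0\end{bmatrix}.
\end{align*}
The terms quadratic in $u$ cancel in $Q_g^a$, so this matrix is affine in
$(u,\gamma)$. Consider the semidefinite program
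\begin{subequations}\label{eq.sdp}
\begin{gather}
\inf_{u,\ \gamma,\ \alpha\ge0}\ \gamma\\
\text{s.t.}\quad
\begin{bmatrix}
P^{-1}&\begin{bmatrix}u&\0\end{bmatrix}\\[2pt]
\begin{bmatrix}u&\0\end{bmatrix}^\top&Q_g^a(u,\gamma)-\alpha A_w
\end{bmatrix}\ge0.\label{eq.lmi}
\end{gather}
\end{subequations}

\begin{theorem}\label{thm.main}
Under the assumptions of Sections~\ref{sec.prelim}
and~\ref{sec.problem}, \textbf{P1} is equivalent to~\eqref{eq.sdp}, in
the following sense.
\begin{enumerate}
\item For every input $u$,
\begin{equation}\label{eq.J}
J(u)=\inf\{\gamma:\eqref{eq.lmi}\text{ holds for some }\alpha\ge0\}.
\end{equation}
In particular, the two problems have the same optimal value.
\item \textbf{P1} has a unique solution $u^*$, and every minimizer
of~\eqref{eq.sdp} has $u=u^*$.
\item If $\varphi$ is positive at some point of $\W$, then the infima
in~\eqref{eq.J} and~\eqref{eq.sdp} are attained.
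\end{enumerate}
\end{theorem}

\begin{proof}
Fix $u$ and $\gamma$. With $y$ given by~\eqref{eq.yw}, define on $\W$ the
polynomial of degree at most two
\begin{equation*}
f(w)=\gamma-\|y-r\|_{\bar Q}^2-\|u\|_{\bar R}^2 .
\end{equation*}
Since $\Phi_{22}<0$, the function $\varphi$ is strictly concave and its
superlevel sets in $\W$ are compact. By Lemma~\ref{lem.param}, the
minimum of $f$ on $\F$ is $\gamma-J(u)$.

Taking the Schur complement of $P^{-1}$ turns~\eqref{eq.lmi} into
$Q_g-\alpha A_w\ge0$. By~\eqref{eq.yz}, for $w=w_0-Y_pMz$,
\begin{equation*}
\begin{bmatrix}1\\z\end{bmatrix}^\top(Q_g-\alpha A_w)
\begin{bmatrix}1\\z\end{bmatrix}=f(w)-\alpha\varphi(w).
\end{equation*}
The multiples of the vectors $\col(1,z)$ are dense, so
\begin{equation}\label{eq.meaning}
\eqref{eq.lmi}\iff f\ge\alpha\varphi\text{ on }\W .
\end{equation}

If~\eqref{eq.lmi} holds with $\alpha\ge0$, then $f\ge0$ on $\F$, and so
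$\gamma\ge J(u)$. Conversely, if $\gamma\ge J(u)$ and $\varphi$ is
positive somewhere on $\W$, then Lemma~\ref{lem.mult} with $q=\varphi$
provides an $\alpha\ge0$ for which~\eqref{eq.lmi} holds.

If $\gamma>J(u)$, the positivity hypothesis is not needed. Indeed,
$\varphi$ is negative on the compact set
$\{w\in\W:f(w)\le0,\ \varphi(w)\ge-1\}$, and hence below $-\varepsilon$
there for some $\varepsilon\in(0,1)$. Thus $f>0$ wherever
$\varphi+\varepsilon\ge0$. As $\varphi+\varepsilon$ is positive on
$\F\ne\emptyset$, Lemma~\ref{lem.mult} gives
$f\ge\alpha(\varphi+\varepsilon)\ge\alpha\varphi$ on $\W$. This
proves~1), and attainment in~\eqref{eq.J} under the hypothesis of~3).

Finally, by~\eqref{eq.yw}, $J(u)-\|u\|_P^2$ is a finite maximum value of
a family of affine functions of $u$, and so is convex. Therefore $J$ is
strongly convex and has a unique minimizer $u^*$. Minimizing~\eqref{eq.J}
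over $u$ gives 2) and the rest of~3).
\end{proof}

\subsection{Implementation Aspects}\label{sub.impl}

\begin{remark}[Size of the LMI]
Only~\eqref{eq.M} was required of $M$. Let $X=Y_p\mathcal{N}(U_p)$. Since
$\range(XX^\top)=\range(X)$, the reduced choice
$M=\mathcal{N}(U_p)\mathcal{R}(X^\top)$ of~\cite[Section~IV-D]{xu} also
satisfies~\eqref{eq.M}. It has $\dim\W$ columns, and $\dim\W=n$ because
$\W$ is a translate of the range of the $T_\ini$-step observability
matrix. Theorem~\ref{thm.main} then holds with an LMI of size
$mT_f+n+1$, whatever the length of the historical data.
\end{remark}

\begin{remark}[Recovery of the input]
Strong convexity gives $J(u)\ge J(u^*)+\|u-u^*\|_P^2$. Every feasible
point of~\eqref{eq.sdp} thus satisfies
$\|u-u^*\|_P^2\le\gamma-J(u^*)$. The inputs of any minimizing sequence
converge to $u^*$, even when~\eqref{eq.sdp} has no minimizer.
\end{remark}

\section{Example}\label{sec.example}

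A scalar system illustrates~\eqref{eq.alpha} and shows that the
hypothesis in part~3) cannot be dropped. Take $A=B=C=1$, $D=0$,
$T_\ini=T_f=1$, $Q=R=1$, and $r=0$, with any admissible historical data.
Let $u_\ini=0$, $y_\ini=1$, and $\varphi(w)=\rho^2-w^2$, where
$\rho\ge0$. Then $\W=\mathbb{R}$ and $y=1-w$, so
$J(u)=u^2+(1+\rho)^2$. At the optimum $u=0$, $\gamma=(1+\rho)^2$, we have
\begin{equation*}
f(w)=(\rho+w)(2+\rho-w).
\end{equation*}

For $\rho>0$, formula~\eqref{eq.alpha} yields $\alpha=1+1/\rho$, and
indeed $f-\alpha\varphi=(\rho+w)^2/\rho\ge0$.

For $\rho=0$, the only feasible noise is $w=0$. By~\eqref{eq.meaning}, a
minimizer of~\eqref{eq.sdp} would require $2w+(\alpha-1)w^2\ge0$ for all
$w$. This fails for small negative $w$, whatever $\alpha$ is. So the
program has value $1$ but no minimizer. The example meets all the
assumptions of~\cite[Theorem~9]{xu}. In that generality, the minimum
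written there must therefore be read as an infimum, as
in~\eqref{eq.sdp}.

\section{Conclusions}\label{sec.concl}

Given the Fundamental Lemma, the exactness theorem of~\cite{xu} follows
from two observations. The null space of $\Lambda$ lies in that of $Y_f$,
and an affine function that is nonpositive at one point and nonnegative
at a later one remains nonnegative afterwards. The resulting proof gives
the worst-case cost of every input, and an optimal multiplier whenever
some compatible noise satisfies the bound strictly.

The argument relies on there being a single quadratic bound. It does not
address the extension to actuator disturbances in~\cite{xu}, which
involves two bounds and is claimed there only as a sufficient condition.

\end{document}
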